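# A Short Proof of Convergence for the Safe Exploration Stage of SafeCtrlBO

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang et al. state that the exploration stage of SafeCtrlBO, a safe Bayesian optimization method, attains an ε-reachable safe region within a budget of order $(\beta\sqrt d/\epsilon)^d$, where $d$ is the dimension and $\beta$ is the confidence multiplier. This article gives a short, self-contained proof that estimates one determinant in two ways. We assume a compact domain, an additive Gaussian kernel of any order shared by the safety functions, and the usual convention that certified points stay certified. The bound then holds on every run, for all $d$ in the noise-free model and for $d\ge3$ in the noisy model. The exponent $d$ can even be replaced by 1 and by 3, respectively. Counterexamples show that the original statement is false in the noisy model for $d\le2$, and false in general without the convention.**

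***Index Terms*—Additive Gaussian kernels, posterior variance, safe Bayesian optimization (BO), sample complexity.**

## I. Introduction

Safe BO tunes a controller while testing only parameters that a Gaussian process (GP) has certified as safe. Each test occupies real hardware, so the length of the exploration matters. Wang et al. [1] proposed SafeCtrlBO, a stagewise method in the manner of [2] that explores by testing the most uncertain point on the boundary of the certified set. Their Theorem 1 bounds the number of tests required.

The argument in [1] bounds the variance near one observation, divides the tolerance among the coordinates, and counts the cells of a grid. It sets the noise to zero, treats the first-order additive kernel, and does not show that the algorithm visits the cells. The companion paper [3, Th. 5.1] takes such coverage as a hypothesis.

The closest rigorous results use the maximum information gain. Prajapat et al. [4] bound the length of safe exploration on continuous domains, assuming a growth condition on this quantity. Iwazaki [5] bounds noise-free variances along arbitrary sequences by combining a counting lemma [6] with a cited growth estimate. Such estimates [7], [8], [9] give sharper rates than are needed here, but they are separate theorems with their own spectral or approximation arguments.

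Our proof uses no grid, eigenvalue estimate, truncation level, concentration inequality, or cited growth estimate. Its ingredients are known:

- The product formula for the determinant appears in [7, Lemma 5.3], and it is used to count uncertain iterations in [6].
- Enlarging the noise variance is a device of [5] and [10].
- Bounding a log-determinant through a kernel expansion goes back at least to [11].
- The Taylor features of the Gaussian kernel are described in [12] and used for online learning in [13].

The simplification comes from applying $\log(1+x)\le3x^{1/3}$ to every Taylor term, which leaves a convergent series and nothing to optimize. This article makes three contributions.

1) For a shared additive Gaussian kernel and nested safe sets, Theorem 1 of [1] is derived from one elementary lemma, for all $d$ without noise and for $d\ge3$ with noise.
2) The same proof gives exponents that do not depend on $d$.
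3) The remaining noisy cases $d=1,2$ are shown to be false, as is the statement without nesting.

Section II fixes the model, and Section III contains the proof. Section IV gives the counterexamples, on which the proof does not depend. Section V closes the article.

## II. Problem Statement

### A. Safety Constraints

The parameters lie in a compact set $\mathcal A\subset\mathbb R^d$, and $a[j]$ denotes the $j$th coordinate of $a$. A point is safe if $g_i(a)\ge h_i$ for $i=1,\dots,m$. The unknown functions $g_i$ are measured at an initial point $a_0$ and then at points $a_1,a_2,\dots$ chosen by the algorithm.

In [1], each $g_i$ is Lipschitz continuous, its reproducing kernel Hilbert space (RKHS) norm satisfies $\|g_i\|_k^2\le B$, and the noise is $R$-sub-Gaussian. Theorem 1 below needs none of these assumptions. It uses $B>0$ and $R\ge0$ only as parameters of the algorithm.

### B. Additive GPs

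As in the analysis of [1], the safety functions share one kernel and one noise parameter $\lambda\ge0$, written $\sigma_\omega^2$ there. We allow additive kernels of all orders:

$$k(a,b)=\sum_{J\subseteq\{1,\dots,d\}}w_J\prod_{j\in J}\exp\left(-\frac{(a[j]-b[j])^2}{2\ell_j^2}\right),\tag{1}$$

where $\ell_j>0$, $w_J\ge0$, and $\kappa:=k(a,a)=\sum_Jw_J>0$.

The posterior variance after the measurements at $a_0,\dots,a_{t-1}$ is

$$\sigma_{t-1}^2(a)=\min_{v\in\mathbb R^t}\left\{\Big\|k(a,\cdot)-\sum_{s<t}v_sk(a_s,\cdot)\Big\|_k^2+\lambda|v|^2\right\}.\tag{2}$$

Minimizing this quadratic gives the usual matrix formula. The posterior mean $\mu^{(i)}_{t-1}(a)$ applies the (least-norm) minimizing weights to the measurements of $g_i$. By (2), the variance is at most $\kappa$, and it cannot decrease when a measurement is discarded or $\lambda$ is increased.

## III. Safe Exploration With SafeCtrlBO

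### A. Safe Sets and Acquisition Function

For $\lambda>0$ and $\delta\in(0,1)$, the confidence multiplier is

$$\beta_t=B+R\sqrt{2(\gamma_{t-1}+1+\log(1/\delta))}.$$

Here $\gamma_n$ is the maximum of $\frac12\log\det(\mathbf I+\mathbf K/\lambda)$ over kernel matrices $\mathbf K$ of $n$ points of $\mathcal A$, and $\gamma_0=0$. In the noise-free model, $\lambda=R=0$ and $\beta_t=B$. In both cases, $\beta_t$ is nondecreasing.

The lower confidence bounds, the safe set, and its boundary are

$$l_t^{(i)}(a)=\max_{1\le s\le t}\big\{\mu_{s-1}^{(i)}(a)-\beta_s\sigma_{s-1}(a)\big\},\tag{3}$$

$$\mathcal S_t=\{a\in\mathcal A:\min_i(l_t^{(i)}(a)-h_i)\ge0\},\qquad\mathcal B_t=\{a\in\mathcal A:\min_i(l_t^{(i)}(a)-h_i)=0\}.$$

The running maximum in (3) is the convention of [2] and [4], and it gives $\mathcal S_t\subseteq\mathcal S_{t+1}$. It is not written in [1], but the theorem stated there fails without it (Proposition 2).

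During the exploration stage $t=1,\dots,T_0$, the algorithm selects

$$a_t\in\arg\max_{a\in\mathcal B_t}\sigma_{t-1}(a).\tag{4}$$

The points selected when $\mathcal B_t$ is empty, or after this stage, play no role below.

### B. Convergence Analysis

*Definition 1 (after [1, Def. 2]):* An $\epsilon$-reachable safe region $\mathcal R_\epsilon$ is the safe set $\mathcal S_\tau$ at an exploration iteration $\tau$ for which

$$2\beta_\tau\sigma_{\tau-1}(a)\le\epsilon\quad\text{for all }a\in\mathcal B_\tau.\tag{5}$$

In [1], the symbol $t^*$ denotes both this iteration and the budget that bounds it. We write $\tau$ for the former and $t^*$ for the latter.

*Theorem 1:* In the setting above, let $q\ge1$ if $\lambda=0$, and let $q\ge3$ if $\lambda>0$. There is a constant $C$, depending only on $k$, $\mathcal A$, $\lambda$, and $q$, with the following property. For every $\epsilon>0$, there is a smallest positive integer $t^*$ such that

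$$t^*\ge C\left(\frac{\beta_{t^*}\sqrt d}{\epsilon}\right)^q.\tag{6}$$

On every run with $T_0=t^*$, condition (5) holds at some $\tau\le t^*$, and every resulting region satisfies $\mathcal R_\epsilon\subseteq\mathcal S_t$ for all $t\ge t^*$.

The choice $q=d$ gives [1, Th. 1], with probability one in place of $1-\delta$. The proof rests on the fact that no sequence of tests stays uncertain for long.

*Lemma 1:* There is a constant $C_0$, depending only on $k$ and $\mathcal A$, such that if $a_0,\dots,a_n\in\mathcal A$, $n\ge1$, and $\sigma_{t-1}(a_t)>\eta>0$ for $t=1,\dots,n$, then

$$n<C_0\left(\eta^{-1}+\lambda\eta^{-3}\right).$$

*Proof:* Put $\nu=\lambda+\eta^2$, $\mathbf K=[k(a_s,a_t)]_{s,t=1}^n$, and $\Delta=\log\det(\mathbf I+\mathbf K/\nu)$.

*Adding one point at a time.* By the Schur complement formula, the row and column of $a_t$ multiply the determinant by $1+\tilde\sigma^2/\nu$, where $\tilde\sigma^2$ is the variance at $a_t$ given $a_1,\dots,a_{t-1}$ with noise parameter $\nu$. By (2), $\tilde\sigma\ge\sigma_{t-1}(a_t)>\eta$. Since $\eta^2/\nu\le1$,

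$$\Delta>n\log(1+\eta^2/\nu)\ge\frac{\eta^2}{2}\cdot\frac n\nu.\tag{7}$$

*Adding one Taylor term at a time.* Expanding $e^{xy}$ gives

$$e^{-(x-y)^2/2}=\sum_{r\ge0}\phi_r(x)\phi_r(y),\qquad\phi_r(x)=e^{-x^2/2}\frac{x^r}{\sqrt{r!}}.$$

Multiplying out (1) therefore gives $k(a,b)=\sum_\alpha\psi_\alpha(a)\psi_\alpha(b)$, where the $\psi_\alpha(a)$ are the products $\sqrt{w_J}\prod_{j\in J}\phi_{r_j}(a[j]/\ell_j)$. Let $c_\alpha=\max_{\mathcal A}\psi_\alpha^2$, and let $\rho$ bound every $|a[j]|/\ell_j$ on $\mathcal A$. For $0<p\le1$, the ratio test shows that

$$M_p:=\frac1p\sum_\alpha c_\alpha^p\le\frac1p\sum_Jw_J^p\Big(\sum_{r\ge0}\big(\rho^{2r}/r!\big)^p\Big)^{|J|}<\infty.$$

Now $\mathbf K/\nu=\sum_\alpha u_\alpha u_\alpha^\top$, where $u_\alpha=\nu^{-1/2}(\psi_\alpha(a_t))_{t=1}^n$. Adding $uu^\top$ to a matrix $\mathbf V\succeq\mathbf I$ multiplies its determinant by $1+u^\top\mathbf V^{-1}u\le1+|u|^2$. Add the terms successively, pass to the limit, and use $p\log(1+x)\le\log(1+x^p)\le x^p$. This gives

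$$\Delta\le\sum_\alpha\log(1+nc_\alpha/\nu)\le M_p\,(n/\nu)^p.\tag{8}$$

For $p=1/3$, (7) and (8) yield $n<(2M_{1/3})^{3/2}\,\nu/\eta^3$. This is the claim, with $C_0=(2M_{1/3})^{3/2}$. □

*Proof of Theorem 1:* Set $C=C_0\kappa^{-3/2}(\kappa+\lambda)(4\kappa/d)^{q/2}$.

Estimate (8) holds for arbitrary points and any $\nu>0$. If $\lambda>0$, taking $\nu=\lambda$ and $p=1/q$ gives $\gamma_t=O(t^{1/q})$, so $\beta_t^q=O(\sqrt t)$. If $\lambda=0$, then $\beta_t$ is constant. In either case, $t^*$ exists.

Suppose that (5) fails at each of the iterations $1,\dots,t^*$, and put $\eta=\epsilon/(2\beta_{t^*})$. By (4),

$$\sigma_{t-1}(a_t)>\frac{\epsilon}{2\beta_t}\ge\eta\qquad(t=1,\dots,t^*).$$

In particular, $x:=\sqrt\kappa/\eta>1$. Lemma 1 and the condition on $q$ now give

$$t^*<C_0\kappa^{-3/2}(\kappa x+\lambda x^3)\le C_0\kappa^{-3/2}(\kappa+\lambda)x^q=C\left(\frac{\beta_{t^*}\sqrt d}{\epsilon}\right)^q,$$

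which contradicts (6). Hence (5) holds at some $\tau\le t^*$. For every such $\tau$, nesting gives $\mathcal R_\epsilon=\mathcal S_\tau\subseteq\mathcal S_t$ for all $t\ge t^*$. □

### C. Complements

The proof is now complete. The following remark recovers the explicit count in [1], and the corollary describes $\mathcal R_\epsilon$ in terms of the true safety functions.

*Remark 1:* In the special case treated by the argument of [1], the pigeonhole principle alone suffices. Let $\lambda=0$, let $k$ be first-order with weights $\sigma_f^2$, and let $\mathcal A$ lie in a box with sides $L_j>0$. Put $\eta=\epsilon/(2B)$ and $r_j=\ell_j\eta/(\sigma_f\sqrt d)$. Cut the box into $N=\prod_j\lceil L_j/r_j\rceil$ cells with sides at most $r_j$, which is the count in [1]. Two of $a_0,\dots,a_N$, say $a_s$ and $a_t$ with $s<t$, share a cell. By (2) and $1-e^{-z}\le z$,

$$\sigma_{t-1}^2(a_t)\le2\kappa-2k(a_s,a_t)\le\sigma_f^2\sum_jr_j^2/\ell_j^2=\eta^2.$$

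By (4), condition (5) therefore holds within $N$ exploration iterations.

Let $E$ be the event that $|g_i-\mu_{t-1}^{(i)}|\le\beta_t\sigma_{t-1}$ on $\mathcal A$ for all $i$ and $t$. The assumption in [1] that the GP has confidence level $1-\delta$ means that $\Pr(E)\ge1-\delta$. The connectedness argument below follows [4, Th. 2].

*Corollary 1:* On $E$, every $\mathcal S_t$ consists of safe points. Moreover, let $U\subseteq\mathcal A$ be a connected set that meets $\mathcal S_1$ and on which $g_i>h_i+\epsilon$ for all $i$. Then, on $E$, $U\subseteq\mathcal S_\tau$ whenever (5) holds at $\tau$. In the setting of Theorem 1, it follows that $U\subseteq\mathcal S_t$ for all $t\ge t^*$.

*Proof:* On $E$, we have $l_t^{(i)}\le g_i$, which gives safety. If $a\in\mathcal B_\tau$, then $l_\tau^{(i)}(a)=h_i$ for some $i$, so

$$g_i(a)\le l_\tau^{(i)}(a)+2\beta_\tau\sigma_{\tau-1}(a)\le h_i+\epsilon.$$

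Thus the continuous function $\min_i(l_\tau^{(i)}-h_i)$ has no zero on $U$. It is nonnegative on $U\cap\mathcal S_1$, so it is positive throughout $U$. □

## IV. Counterexamples

### A. Setup

Both examples use $\mathcal A=[-1,1]^d$, one safety function $g$ with threshold $h$, the parameters $B=R=1$ and $\delta<1/2$, and the kernel

$$k(a,b)=w\sum_je^{-(a[j]-b[j])^2/2}.$$

Both satisfy the norm, Lipschitz, and noise assumptions of [1].

### B. Results

*Proposition 1:* For $d\in\{1,2\}$, there is an instance with $\lambda>0$ such that, for every $C>0$ and all sufficiently small $\epsilon$, condition (5) fails at every iteration up to the $t^*$ defined by (6) with $q=d$. Thus no $\epsilon$-reachable safe region is attained within that budget.

*Proof:* Take $w=1$, $g(a)=\phi_1(a[1])$, $h=0$, and $a_0[1]=1$. Every feature $\psi_\alpha$ has RKHS norm at most one, so $\|g\|_k\le1$. Let the measurement errors be zero, which is 1-sub-Gaussian. By (2) and the Cauchy–Schwarz inequality, $|g-\mu_{t-1}|\le\sigma_{t-1}$, so $E$ holds. Since $\sigma_0^2(a_0)\le\lambda$ and $\beta_1$ does not depend on $\lambda$, we can fix $\lambda>0$ so small that $a_0\in\mathcal S_1$.

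Let $\epsilon<e^{-1/2}$, and suppose that (5) holds at some $\tau\le t^*$. By Corollary 1, $\mathcal S_\tau$ contains the face $a[1]=1$ and misses the face $a[1]=-1$. Hence $\mathcal B_\tau$ meets every segment joining these faces.

Put $x=2\beta_\tau/\epsilon\ge2/\epsilon$. The minimality of $t^*$ gives $\tau\le1+Cx^d$. For $b\in\mathcal B_\tau$ and $f$ in the RKHS, (2), (5), and Cauchy–Schwarz give

$$x^2f(b)^2\le\|f\|_k^2+\lambda^{-1}\sum_{s<\tau}f(a_s)^2.\tag{9}$$

If $d=1$, take $f=\phi_0$. Then $x^2/e\le1+(1+Cx)/\lambda$, which is false for small $\epsilon$.

If $d=2$, fix an integer $N\ge4C/\lambda$. By the Weierstrass theorem, the span of the $\phi_r$ is dense in the continuous functions on $[-1,1]$. Approximate $N$ continuous bumps of height $6/5$ with disjoint supports. This gives RKHS functions $f_1,\dots,f_N$ of $a[2]$ alone, independent of $\epsilon$, with $\max f_n\ge1$ and $\sum_nf_n^2\le2$ on $\mathcal A$.

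One of them satisfies $\sum_{s<\tau}f_n(a_s)^2\le2\tau/N$. The second coordinate takes every value in $[-1,1]$ on $\mathcal B_\tau$, so some $b\in\mathcal B_\tau$ has $f_n(b)\ge1$. By (9),

$$x^2\le\max_n\|f_n\|_k^2+\frac{2}{N\lambda}+\frac{x^2}{2},$$

which is again false for small $\epsilon$. □

*Proposition 2:* Suppose that only the term $s=t$ is kept in (3). For every $d$, there is an instance with $\lambda>0$ such that, for every $C>0$ and with $q=d$, some $\epsilon$ gives $\mathcal R_\epsilon\not\subseteq\mathcal S_{t^*+1}$ with probability at least $1/2$.

*Proof:* Take $g=0$, $\lambda=1$, and $w$ so small that $\beta_1\sqrt\kappa<1$. Let the initial measurement be exact, and let later errors be independent uniform signs. Then $l_1=-\beta_1\sigma_0$, which is largest at $a_0$. Choose $b\ne a_0$ and set $h=l_1(b)\in(-1,0)$, so that $a_0\in\mathcal S_1$ and $\mathcal B_1\ne\emptyset$.

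For large $\epsilon$, we have $t^*=1$, and (5) holds at $\tau=1$. Hence $a_1\in\mathcal R_\epsilon=\mathcal S_1$. With probability $1/2$, the measurement at $a_1$ is $-1$. Writing $\theta=\sigma_0^2(a_1)/(1+\sigma_0^2(a_1))\in(0,1)$, we then have

$$l_2(a_1)=-\theta-\beta_2\sqrt{1-\theta}\,\sigma_0(a_1)\le-\theta+(1-\theta)h<h.$$

Thus $a_1\notin\mathcal S_2$. □

## V. Conclusion

For a shared additive Gaussian kernel on a compact domain, with nested safe sets, the convergence of SafeCtrlBO's exploration stage follows from two estimates of one determinant. The budget stated in [1] holds on every run, in every dimension without noise and for $d\ge3$ with noise. In the noisy model with $d\le2$, that budget is insufficient in general, and the exponent 3 is a valid replacement. The exponents 1 and 3 are independent of the dimension, although the constant $C$ is not.
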